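\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\IM}{\textsc{Ind-Max}}
\newcommand{\IS}{\textsc{Ind-Sum}}
\newcommand{\IN}{\textsc{Ind-Num}}
\newcommand{\Cut}{$s$-$t$-\textsc{Cut}}
\newcommand{\CS}{$s$-$t$-\textsc{Cut-Sum}}
\newcommand{\CN}{$s$-$t$-\textsc{Cut-Num}}
\newcommand{\cls}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Fit}{\mathtt{Fit}}

\begin{document}

\title{The complexity of min--max movement to independence on trees and
interval graphs, and a linear-ratio approximation for movement to a cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Devices scattered over a network must often be moved until no two of them
occupy equal or adjacent vertices. Bil\`o, Gual\`a, Leucci and Proietti proved
that minimizing the longest move is \cls{NP}-hard on bipartite graphs and
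polynomial on paths, and left the case of trees open. We show that the problem
is \cls{NP}-hard on trees of maximum degree three and pathwidth two. On
arbitrary trees it is \cls{XALP}-complete when parameterized by the length of
the longest move. It has a polynomial-time approximation scheme on graphs of
bounded treewidth, but no efficient scheme even on trees unless
$\cls{FPT}=\cls{W[1]}$. On interval graphs we solve it exactly in polynomial
time. We also prove that minimizing the number of moved devices is
\cls{NP}-hard on bipartite graphs. Finally, we approximate the total movement
needed to form an $s$-$t$-cut in an $n$-vertex graph within an additive term
smaller than $n$. The resulting ratio $n-2$ is optimal up to a factor
$n^{\epsilon}$ unless $\cls{P}=\cls{NP}$.
\end{abstract}

\section{Introduction}

A team of robots or sensors usually has to be rearranged before it can do its
job. Transmitters that interfere have to be separated, and guards have to be
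posted so that every route between two locations is watched. Since moving
drains batteries, the final configuration should be close to the initial one.
The relevant cost may be the longest trip, the total length of the trips, or
the number of devices that move.

We model the environment by a graph and the devices by \emph{pebbles} on its
vertices. The goal is to occupy an \emph{independent set} (\textsc{Ind}) or an
\emph{$s$-$t$-cut} (\Cut), and the three costs above are called \textsc{Max},
\textsc{Sum} and \textsc{Num}. A problem is named by its goal and its cost.
Our main subject is \IM.

\paragraph{Related work.}
Movement problems were introduced by Demaine et al.~\cite{DHM+09}; see
\cite{DHM14} for their parameterized complexity and \cite{DHM+09,DJ11} for
independence in the plane. On general graphs, even the feasibility of an
independency problem is \cls{NP}-hard to decide.

The work closest to ours is by Bil\`o, Gual\`a, Leucci and
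Proietti~\cite{BGLP}. They solve \IM{} within an additive term of $1$ whenever
a maximum independent set can be found in polynomial time, and show that this
is tight by proving \cls{NP}-hardness on bipartite graphs. They solve \IM{}
exactly on paths, and \IS{} and \IN{} exactly on trees. They single out \IM{}
on trees as one of their two main open problems, and also ask about \IN{} on
bipartite graphs. For \CS{} with $n$ vertices, $k$ pebbles and diameter $d$,
they prove that ratio $n^{1-\epsilon}$ is \cls{NP}-hard to achieve and give
ratio $k\cdot d$, which can be quadratic in $n$. They observe that a constant
ratio for \CN{} would close this gap.

The measures \textsc{Sum} and \textsc{Num}, with at most one pebble per
vertex, have since been studied under the name \emph{solution
discovery}~\cite{FGM+23}. In that setting, \IS{} is \cls{NP}-hard on chordal
graphs and polynomial for bounded clique-width~\cite{SSS+25}. Grobler et
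al.~\cite{GMM+23} proved the \cls{NP}-hardness of the counterpart of \CN,
whose complexity was the other main open problem of~\cite{BGLP}. These results
do not concern the measure \textsc{Max}.

\paragraph{Our results.}
Our main result determines the complexity of \IM{} on trees. We first prove
\cls{NP}-hardness on \emph{combs}, which have maximum degree at most three and
pathwidth at most two. So, unless $\cls{P}=\cls{NP}$, the additive term
of~\cite{BGLP} is needed already on these trees, and \textsc{Max} is the only
intractable measure of the three on trees.

We then consider the bound $z$ on the length of a move. On bipartite graphs
$z=1$ is already hard~\cite{BGLP}. On trees we give an $n^{O(z)}$-time
algorithm, and prove that the problem is \cls{XALP}-complete with parameter
$z$. In particular, it is \cls{W[\mathit{i}]}-hard for every $i$. As a
consequence, a $(1+\epsilon)$-approximation on trees can be found in time
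$n^{O(1/\epsilon)}$, but not in time $f(1/\epsilon)\,n^{O(1)}$ unless
$\cls{FPT}=\cls{W[1]}$. We also obtain an approximation scheme for every fixed
treewidth.

Next, we extend exact solvability from paths to all interval graphs. These
include the connected graphs of pathwidth one, so the pathwidth in our
hardness result is the smallest possible unless $\cls{P}=\cls{NP}$. A short
reduction also answers the question on \IN.

Finally, we compute a solution of \CS{} that exceeds the optimum by at most
$n-3$. This gives ratio $n-2$, essentially matching the lower bound
of~\cite{BGLP}, and needs no approximation for \CN.

Section~\ref{sec:def} fixes the notation, Sections~\ref{sec:ind}
and~\ref{sec:cut} treat the two goals, and Section~\ref{sec:concl} lists open
questions. Table~\ref{tab} compares the old and the new bounds.

\begin{table}[t]
\centering\scriptsize
\renewcommand{\arraystretch}{1.3}
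\begin{tabular}{|l|p{3.3cm}|p{5cm}|}
\hline
 & Known~\cite{BGLP} & This paper\\ \hline
\IM, hardness & \cls{NP}-hard on bipartite graphs &
 \cls{NP}-hard on combs;\newline \cls{XALP}-complete on trees (parameter $z$)\\ \hline
\IM, exact & paths & interval graphs;\newline trees in time $n^{O(z)}$\\ \hline
\IM, bounded treewidth & $c^*+1$, ratio $2$ &
 PTAS; no EPTAS unless $\cls{FPT}=\cls{W[1]}$\\ \hline
\IN, bipartite graphs & open & \cls{NP}-hard\\ \hline
\CS & ratio $k\cdot d$ & $c^*+n-3$, ratio $\min\{n-2,\,k\cdot d\}$\\ \hline
\end{tabular}
\medskip
\caption{Known and new results. Here $c^*$ is the optimum and $z\ge1$ is a
bound on the maximum movement.}
\label{tab}
\end{table}

\section{Formal definitions}
\label{sec:def}

We use the model of~\cite{BGLP}. An instance has a connected, unweighted,
undirected graph $G$ on $n$ vertices, pebbles $P=[k]=\{1,\dots,k\}$, and start
positions $\sigma:P\to V(G)$. Several pebbles may start on one vertex $v$, and
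$\varphi(v)$ denotes their number. A solution is a map $\mu:P\to V(G)$ that
meets the goal:
\begin{description}
\item[\emph{Independency:}] $\mu$ is injective and its image $\mu[P]$ is an
independent set (here we may assume $k\le n$);
\item[\emph{$s$-$t$-Cut:}] $\mu[P]$ contains neither of two given distinct
vertices $s,t$, and meets every path between them.
\end{description}
The measure $c(\mu)$ is the maximum of the distances $d_G(\sigma(p),\mu(p))$
for \textsc{Max}, their sum for \textsc{Sum}, and the number of nonzero ones
for \textsc{Num}. Its minimum is $c^*$. The decision version of \IM{} asks for
a solution of measure at most $z$.

A \emph{comb} is a tree of maximum degree at most three whose vertices of
degree three lie on one path. A PTAS achieves ratio $1+\epsilon$ in polynomial
time for each fixed $\epsilon>0$; an EPTAS does so in time
$f(1/\epsilon)\,n^{O(1)}$ for a computable $f$.

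A problem with parameter $z$ and input size $N$ is in
\cls{XALP}~\cite{BGJPP22} if a nondeterministic machine decides it in time
$f(z)N^{O(1)}$ with $f(z)\log N$ working space and an additional stack.
Hardness is with respect to parameterized reductions that use
$f(z)+O(\log N)$ space, and it implies \cls{W[\mathit{i}]}-hardness for all
$i$.

\section{Independency motion problems}
\label{sec:ind}

We begin with the lower bounds for \IM{} on trees, continue with the
algorithms, and end with \IN.

\subsection{Hardness of \IM{} on trees}

Both reductions use an auxiliary problem in which each pebble has its own
bound. A \emph{ranged instance} of height $h$ consists of:
\begin{itemize}
\item a tree $A$ with at least one edge, whose two colour classes are called
\emph{hubs} and \emph{sites};
\item a rooted forest $F_x$ for each hub $x$, in which the roots have depth
$1$ and all depths are at most $h$; the disjoint union of these forests is $F$;
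\item a set $Q$ of pebbles, each having a site and a \emph{range} in $[h]$.
\end{itemize}
A \emph{placement} is an injective map from $Q$ to $V(F)$ with independent
image, such that a pebble with site $e$ and range $t$ goes to a vertex of depth
at most $t$ in the forest of a hub adjacent to $e$.

\begin{lemma}
\label{lem:ranged}
Given a ranged instance, let $L$ be the least even integer greater than $h$.
One can construct in polynomial time an instance of \IM{} on a tree that has a
solution of measure at most $2L$ if and only if a placement exists.
\end{lemma}
\begin{proof}
Subdivide each edge of $A$ with $L$ new vertices. Attach to each site $e$ a
pendant path $e=e_0,e_1,\dots,e_L$, and join each hub $x$ to the roots of
$F_x$. The result is a tree $G$.

Let $K_e$ consist of $e$, its pendant path, and the vertices subdividing the
edges at $e$. Thus $K_e$ has centre $e$ and legs of $L$ vertices each. Let
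$I_e$ be the set of vertices of $K_e$ at even distance from $e$. An independent
set has at most $L/2$ vertices on each leg. To have $|I_e|$ vertices in $K_e$
it must therefore contain $e$, and $L/2$ of the last $L-1$ vertices of each
leg. So $I_e$ is the only independent subset of $K_e$ of this size.

Put $|I_e|$ additional pebbles, the \emph{fillers} of $e$, on $e_L$. The
vertices within distance $2L$ of $e_L$ are exactly those of $K_e$. Put each
pebble of $Q$ with site $e$ and range $t$ on $e_{L-1-t}$. It is at distance
$2L-t$ from the hubs adjacent to $e$ in $A$, and at distance more than $2L$
from all other hubs. Hence the vertices of $F$ that it can reach within $2L$
steps are exactly those allowed in a placement.

A placement extends to a solution of measure at most $2L$ by sending the
fillers of each site $e$ to $I_e$. Conversely, in any such solution the fillers
of $e$ occupy $I_e$. Every other vertex of $K_e$, and every hub adjacent to $e$
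in $A$, has a neighbour in $I_e$. So all pebbles of $Q$ end in $F$, where they
form a placement.
\qed\end{proof}

In our instances $F$ has a perfect matching $M$, and $|Q|=|M|$. Each edge of
$M$ has an \emph{upper} end (the parent) and a \emph{lower} end. Its
\emph{level} is the depth of its upper end, and $m_t$ is the number of edges of
$M$ of level $t$. A \emph{transversal} is an independent set $U$ of $F$ that
contains one end of every edge of $M$. Let $\up_t(U)$ count the edges of level
$t$ whose upper end is in $U$. The \emph{demand} of level $t\in[h]$ is
\[
 b_t=|\{p\in Q: p\text{ has range at most }t\}|-\sum_{t'<t}m_{t'} .
\]
Note that $m_h=b_h=0$.

\begin{lemma}
\label{lem:demand}
\emph{(a)} The image $U$ of a placement is a transversal with
$\up_t(U)\ge b_t$ for all $t$. If equality holds for all $t$, then every pebble
ends at a depth equal to its range.
\emph{(b)} If there is one hub and one site, every transversal $U$ with
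$\up_t(U)\ge b_t$ for all $t$ is the image of a placement.
\end{lemma}
\begin{proof}
An independent set of size $|M|$ is a transversal. A transversal $U$ has
exactly $\sum_{t'<t}m_{t'}+\up_t(U)$ vertices of depth at most $t$. Thus
$\up_t(U)\ge b_t$ says that these vertices are at least as many as the pebbles
of range at most $t$, which is necessary for a placement. In case of equality
these pebbles use up all such vertices, so pebbles of range $t+1$ end at depth
$t+1$. This proves (a). For (b), sort $Q$ by range and $U$ by depth, and match
them in order.
\qed\end{proof}

\begin{theorem}
\label{thm:comb}
\IM{} is \cls{NP}-hard on combs.
\end{theorem}
\begin{proof}
We reduce from \textsc{Numerical Matching with Target Sums}, which is strongly
\cls{NP}-complete~\cite[SP17]{GJ79}. We are given positive integers
$x_i,y_i,s_i$ for $i\in[q]$, in unary, with
$\sum_i x_i+\sum_i y_i=\sum_i s_i=B$. The question is whether, for some
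permutation $\pi$, the numbers $x_i+y_{\pi(i)}$ form the same multiset as the
numbers $s_i$. For $t\in[B]$ let
$S(t)=|\{i:s_i\ge t\}|$ and $Y(t)=|\{j:y_j\ge t\}|$.

We use one hub and one site. Let $N=4q^2$ and $h=N+2B+1$. The forest $F$ is a
path $w_1,\dots,w_N$, rooted at $w_1$, with one \emph{tooth} at each vertex.
The tooth at $w_a$ is a downward path that starts at $w_a$ and has an even
number of vertices. Its first, third, fifth, \dots{} edges belong to $M$, and
they have levels $a,a+2,a+4,\dots$ For each pair $(i,j)\in[q]^2$, with
$a=4((i-1)q+j-1)$, the teeth are as follows:
\begin{itemize}
\item at $w_{a+1}$, the \emph{odd tooth} of $(i,j)$, with last level
$N+2(x_i+y_j)-1$;
\item at $w_{a+2}$, the \emph{even tooth} of $(i,j)$, with last level $N+2y_j$;
\item at $w_{a+3}$ and at $w_{a+4}$, a \emph{short tooth} with a single edge.
\end{itemize}
For $i\in[q]$ and $t\in[B]$ we prescribe the following demands. All other
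demands are $0$. The last column lists all teeth that have an edge of $M$ at
the given level.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{level}&\text{demand}&\text{teeth}\\ \hline
4iq-3 & i & \text{odd teeth of the pairs }(i',j)\text{ with }i'\le i\\
4iq-2 & i(q-1) & \text{even teeth of the pairs }(i',j)\text{ with }i'\le i\\
N+2t-1 & S(t) & \text{odd teeth of the pairs }(i',j)\text{ with }x_{i'}+y_j\ge t\\
N+2t & (q-1)Y(t) & \text{even teeth of the pairs }(i',j)\text{ with }y_j\ge t
\end{array}
\]
A demand can exceed the number of edges of its level only in the third row,
and then the given instance is clearly negative. So we assume
$0\le b_\ell\le m_\ell$ for all $\ell$. We realize these demands by creating,
for each $\ell<h$, exactly $b_\ell$ pebbles of range $\ell$ and $m_\ell-b_\ell$
pebbles of range $\ell+1$. The construction of Lemma~\ref{lem:ranged} only
attaches a path to $w_1$, so it yields a comb of polynomial size. By
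Lemma~\ref{lem:demand}, it remains to show that the given instance is positive
if and only if some transversal meets all demands.

Suppose that $\pi$ is a solution. Take the upper ends in the odd teeth of the
pairs $(i,\pi(i))$ and in the even teeth of all other pairs. Take the lower
ends in all remaining teeth. No two consecutive vertices $w_a$ are taken, so
this is a transversal. It meets each demand in the table with equality.

Conversely, let $U$ be a transversal that meets all demands. If the first
vertex of a tooth is not in $U$, then its second vertex is in $U$, its third is
not, and so on: $U$ contains no upper end in this tooth. Call a pair
\emph{selected} if the first vertex of its odd tooth is in $U$. The first
vertex of its even tooth is then not in $U$. Hence only odd teeth of selected
pairs and even teeth of unselected pairs contribute to the demands in the
table.

Let $n_i$ be the number of selected pairs $(i',j)$ with $i'\le i$. The first
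two rows give $n_i\ge i$ and $iq-n_i\ge i(q-1)$, so $n_i=i$. The selected pairs
are therefore $(i,\pi(i))$ for some function $\pi:[q]\to[q]$. The last two rows
give, for all $t\in[B]$,
\begin{equation}
\label{eq:tails}
 |\{i:x_i+y_{\pi(i)}\ge t\}|\ge S(t),
 \qquad |\{i:y_{\pi(i)}\ge t\}|\le Y(t).
\end{equation}
Summing over $t$ yields $\sum_i(x_i+y_{\pi(i)})\ge B$ and
$\sum_i y_{\pi(i)}\le\sum_j y_j$. By the definition of $B$ both are equalities,
and so are all inequalities in~\eqref{eq:tails}. Thus the numbers $y_{\pi(i)}$
are a rearrangement of the $y_j$, and the numbers $x_i+y_{\pi(i)}$ are a
rearrangement of the $s_i$. The given instance is positive.
\qed\end{proof}

The moves in this reduction are long. We now show that the problem stays hard
for short moves, on trees of unbounded degree. Each hub will store a few
numbers as counts of occupied vertices at different depths, and each site will
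check equations between the numbers stored at its hubs.

\begin{theorem}
\label{thm:xalphard}
The decision version of \IM{} on trees is \cls{XALP}-hard with parameter $z$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Tree-Chained Multicolour Clique}. Its input is a binary
tree $S$ and a graph $H$ whose vertices are partitioned into classes, $\kappa$
for each node of $S$. One vertex must be chosen from each class, so that the
choices from two distinct classes are adjacent whenever the classes belong to
equal or adjacent nodes. This problem is \cls{XALP}-complete with parameter
$\kappa$~\cite{BGJPP22}.

\smallskip\noindent\emph{A system of equations.}
Let $V(H)=[N]$, and root $S$ so that each node has at most two children. Let
$B_x$ be the set of classes of $x$ and of its parent, if any. An \emph{item} of
$x$ is a triple $(x,v,v')$, where $v$ and $v'$ lie in classes $C,C'\in B_x$ and
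either $v=v'$, or $C\ne C'$ and $vv'\in E(H)$. Its \emph{type} is $(C,C')$.
Each item $i$ has a variable $y_i\in\{0,1\}$. Let $Z_x(C,C')$, $X_x(C,C')$ and
$X'_x(C,C')$ be the sums of $y_i$, of $v\,y_i$ and of $v'y_i$, respectively,
over the items $i=(x,v,v')$ of type $(C,C')$. We impose these equations:
\begin{description}
\item[(E1)] for each node $x$, the variables of the items of $x$ sum to
$|B_x|^2$;
\item[(E2)] for each node $x$ and all $C,C'\in B_x$,
\[
 Z_x(C,C')=1,\quad X_x(C,C')=X_x(C,C),\quad X'_x(C,C')=X_x(C',C');
\]
\item[(E3)] for each node $x$ with parent $x'$ and each class $C$ of $x'$,
$X_x(C,C)=X_{x'}(C,C)$.
\end{description}
By (E2), the items of $x$ with value $1$ describe a clique with one vertex in
each class of $B_x$. By (E3), these cliques agree on common classes. Also, (E1)
follows from (E2). So the system is solvable if and only if the given instance
is positive.

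The \emph{scope} of an equation is $\{x\}$ for (E1) and (E2), and $\{x,x'\}$
for (E3). Move all variables to the left; the coefficients then lie in
$[-N,N]$. To each equation (E2) or (E3), add $N+1$ times the equation (E1) of
each node in its scope. The system keeps its solutions, and now every item of a
node in the scope has a coefficient in $[2N+1]$.

We arrange the equations in $D=1+12\kappa^2+4\kappa$ \emph{rounds}, so that the
scopes in each round partition $V(S)$. The first round holds (E1). The next
$12\kappa^2$ rounds hold (E2), at most one equation per node in each round. For
(E3), split $E(S)$ into four matchings, according to the parity of the depth of
the parent and to whether the child is the first or the second one, and use
$\kappa$ rounds per matching. A node left uncovered in a round gets a copy of
its equation (E1).

Each item $i$ now has one coefficient $a_{ij}\ge1$ in each round $j$, with
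$a_{i1}=1$. Write the equation of round $j$ with scope $g$ as
\begin{equation}
\label{eq:round}
 \sum_{i\text{ item of a node of }g}a_{ij}\,y_i=\beta_{gj},
\end{equation}
and let $\alpha_{gj}$ be the sum of its coefficients. We assume
$0\le\beta_{gj}\le\alpha_{gj}$, since otherwise we can output a fixed negative
instance.

\smallskip\noindent\emph{The ranged instance.}
The hubs are the nodes of $S$. There is a site for each singleton $\{x\}$ and
for each edge $\{x,x'\}$ of $S$, adjacent to the hubs it contains. This defines
a tree $A$. Let $h=2D+1$.

The forest $F_x$ has one tree $R_i$ for each item $i$ of $x$. For each round
$j$, the tree $R_i$ has $a_{ij}$ edges of $M$ of level $2j-1$ and $a_{ij}$
edges of $M$ of level $2j$. They are connected as follows. The root $r_i$ is
the upper end of the only edge of level $1$. The upper end of the only edge of
level $2$ is a child of $r_i$. For $t\ge3$, the upper ends of all edges of level
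$t$ are children of the lower end of the first edge of level $t-2$.

For each equation~\eqref{eq:round}, the site $g$ receives $\beta_{gj}$ pebbles
of range $2j-1$, then $2(\alpha_{gj}-\beta_{gj})$ pebbles of range $2j$, and
$\beta_{gj}$ pebbles of range $2j+1$. Let $\alpha_j$ and $\beta_j$ be the sums
of $\alpha_{gj}$ and $\beta_{gj}$ over the scopes of round $j$. Then $|Q|=|M|$
and
\[
 m_{2j-1}=m_{2j}=\alpha_j,\qquad b_{2j-1}=\beta_j,\qquad
 b_{2j}=\alpha_j-\beta_j .
\]

For a $0$--$1$ vector $y$, let $U(y)$ contain the vertices of odd depth of
$R_i$ if $y_i=1$, and those of even depth if $y_i=0$. This is a transversal.
Suppose that $y$ solves the system, and consider the edges of levels $2j-1$ and
$2j$ in the forests of a scope $g$ of round $j$. On these edges $U(y)$ has
$\beta_{gj}$ vertices of depth $2j-1$, then $2(\alpha_{gj}-\beta_{gj})$ of
depth $2j$, and $\beta_{gj}$ of depth $2j+1$. Sending there the pebbles created
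for this equation gives a placement.

Conversely, let $U$ be the image of a placement, and put $y_i=1$ if and only if
$r_i\in U$. By Lemma~\ref{lem:demand}, $U$ is a transversal. If $U$ contains
the lower ends of all edges of level $t$ of $R_i$, the same is true for level
$t+2$. Hence $U$ contains no upper end of an edge of odd level in $R_i$ if
$y_i=0$. It contains no upper end of an edge of even level if $y_i=1$, because
$r_i$ is adjacent to the upper end of level $2$. With $W_j=\sum_i a_{ij}y_i$,
summed over all items, Lemma~\ref{lem:demand} gives
\[
 \beta_j\le\up_{2j-1}(U)\le W_j,\qquad
 \alpha_j-\beta_j\le\up_{2j}(U)\le\alpha_j-W_j .
\]
Adding the two chains shows that all four inequalities are equalities. The two
on the right imply $U=U(y)$. The two on the left imply that every pebble ends
at a depth equal to its range.

Pebbles of range $2j$ belong only to the scopes of round $j$, and these are
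disjoint. For such a scope $g$, the vertices of $U$ of depth $2j$ in the
forests of $g$ are therefore occupied by precisely the pebbles of range $2j$
with site $g$. Counting both gives
\[
 2\sum_{i\text{ item of a node of }g}a_{ij}(1-y_i)=2(\alpha_{gj}-\beta_{gj}),
\]
which is~\eqref{eq:round}. So $y$ solves the system.

Lemma~\ref{lem:ranged} now gives an equivalent instance of \IM{} on a tree,
with $z=4D+4=O(\kappa^2)$. All numbers involved are polynomially bounded. Each
vertex and pebble is described by a constant number of such numbers, and
parents and depths in $S$ are computable in logarithmic space. Hence the
instance can be written out in logarithmic space.
\qed\end{proof}

\subsection{Approximability of \IM{} on trees and on graphs of bounded treewidth}

An optimal solution on a tree may have to use an edge in both
directions~\cite{BGLP}, so the number of pebbles that end in a subtree is not a
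sufficient state for dynamic programming. We record instead the slack in Hall's
condition.

Fix $z\ge1$; the case $z=0$ is checked directly. A \emph{labelling} of a graph
is a map $\psi$ from its vertices to $\Lambda=\{0,\dots,z+1\}$ that changes by
at most $1$ along each edge. For $U\subseteq V(G)$, a vertex $v$ and
$t\in\Lambda$, let
\[
 \gamma_U(v,t)=\mathbf 1[v\in U\text{ and }t\le z]-\varphi(v)\cdot\mathbf 1[t=0].
\]

\begin{lemma}
\label{lem:hall}
The pebbles can be moved to distinct vertices of $U$, each by at most $z$ steps,
if and only if $\sum_v\gamma_U(v,\psi(v))\ge0$ for every labelling $\psi$ of
$G$.
\end{lemma}
\begin{proof}
If such moves exist, the pebbles that start on label $0$ end on distinct
vertices of $U$ with label at most $z$, so the sum is nonnegative. Conversely,
let $\emptyset\ne P'\subseteq P$ and put
$\psi(v)=\min\{z+1,d_G(v,\sigma[P'])\}$. The inequality for this labelling
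shows that at least $|P'|$ vertices of $U$ are within distance $z$ of
$\sigma[P']$. Hall's theorem~\cite{Hall35} gives the required matching.
\qed\end{proof}

Let $G$ be a rooted tree, and let $T_u$ be the subtree at $u$. The
\emph{profile} of $U$ at $u$ is the vector $(f_u(t))_{t\in\Lambda}$, where
$f_u(t)$ is the minimum of $\sum_{v\in V(T_u)}\gamma_U(v,\psi(v))$ over the
labellings of $T_u$ with $\psi(u)=t$. If $u$ has children $v_1,\dots,v_\ell$,
then
\begin{equation}
\label{eq:profile}
 f_u(t)=\gamma_U(u,t)+\sum_{i=1}^{\ell}\ \min_{t'\in\Lambda,\ |t'-t|\le1}f_{v_i}(t').
\end{equation}
By Lemma~\ref{lem:hall}, a solution of measure at most $z$ exists if and only
if some independent set has a nonnegative profile at the root.

We proceed from the leaves to the root and add the children of each vertex $u$
one at a time. A state consists of the bit $\mathbf 1[u\in U]$ and the partial
sum in~\eqref{eq:profile}, for some independent set $U$ of the part processed
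so far. To add a child, we combine each current state with each final state of
the child, unless both bits are $1$. We discard states with an entry outside
$[-k,k]$. This never discards a state of a set $U$ of size $k$, and so no
solution is lost. There are at most $2(2k+1)^{z+2}$ states at any step, and the
test takes $O(nz(2k+1)^{2z+4})$ time. If it succeeds, back pointers give $U$,
and a bipartite matching gives the moves.

A nondeterministic machine can instead guess $U$ during a depth-first
traversal, check independence along each edge, and
evaluate~\eqref{eq:profile}. Before entering a child it pushes the current
vertex, its bit and its partial sum on the stack. This takes polynomial time
and $O(z\log n)$ working space. Together with Theorem~\ref{thm:xalphard}, we
obtain:

\begin{theorem}
\label{thm:xalp}
On trees, the decision version of \IM{} can be solved in $n^{O(z)}$ time for
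$z\ge1$, and it is \cls{XALP}-complete with parameter $z$.
\end{theorem}

For large optima we use the following known result.

\begin{theorem}[Bil\`o et al.~\cite{BGLP}]
\label{thm:plusone}
On any class of graphs with a polynomial-time algorithm for maximum independent
set, a solution of \IM{} of measure at most $c^*+1$ can be found in polynomial
time, if a solution exists.
\end{theorem}

\begin{theorem}
\label{thm:ptas}
For every fixed $w$, \IM{} has a PTAS on graphs of treewidth at most $w$. On
trees, ratio $1+\epsilon$ with $0<\epsilon\le1$ is achievable in time
$n^{O(1/\epsilon)}$, but there is no EPTAS unless $\cls{FPT}=\cls{W[1]}$.
\end{theorem}
\begin{proof}
We first extend the exact test. Compute a tree decomposition of width at most
$w$~\cite{Bod96}, and make it nice, with empty bags at the root and at the
leaves. Consider a node with bag $X$, and let $V'$ be the union of the bags in
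its subtree. The state of an independent set $U\subseteq V'$ is
$(U\cap X,f)$. Here, for $\lambda:X\to\Lambda$, the value $f(\lambda)$ is the
minimum of $\sum_{v\in V'\setminus X}\gamma_U(v,\psi(v))$ over the labellings
$\psi$ of $G[V']$ that extend $\lambda$, or $\infty$ if there is none. At a
leaf $f=0$. The other states arise from the states of the children, with
functions $f'$ and $f''$, as follows:
\begin{itemize}
\item When $v$ is introduced, it may join $U$ if it has no neighbour in
$U\cap X$. We have $f(\lambda)=f'(\lambda|_{X\setminus\{v\}})$ if $\lambda$ is
a labelling of $G[X]$, and $f(\lambda)=\infty$ otherwise.
\item When $v$ is forgotten,
$f(\lambda)=\min_{t\in\Lambda}\{f'(\lambda\cup\{v\mapsto t\})+\gamma_U(v,t)\}$.
\item At a join node, the two states must agree on $U\cap X$, and $f=f'+f''$.
\end{itemize}
As before, we keep only states whose finite values lie in $[-k,k]$. There are
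at most $2^{w+1}(2k+2)^{(z+2)^{w+1}}$ of them per node. By
Lemma~\ref{lem:hall}, we accept if the root has a state with a nonnegative
value. This takes polynomial time for fixed $z$ and $w$.

Run the exact test for $z=0,1,\dots,\lceil1/\epsilon\rceil$, using
Theorem~\ref{thm:xalp} if $G$ is a tree. The first success gives an optimal
solution. If there is none, apply Theorem~\ref{thm:plusone}, which is available
because maximum independent set is polynomial for fixed treewidth. For a
feasible instance we then have $c^*>1/\epsilon$, so $c^*+1\le(1+\epsilon)c^*$.

Finally, a scheme run with $\epsilon=1/(z+1)$ returns a solution of measure at
most $z$ whenever one exists. An EPTAS on trees would thus put a
\cls{W[1]}-hard problem in \cls{FPT}, by Theorem~\ref{thm:xalphard}.
\qed\end{proof}

\subsection{Solving \IM{} on interval graphs}

Let $G$ be an interval graph. Compute a representation by closed intervals
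$[l(v),r(v)]$~\cite{BL76}, and write $u\prec v$ if $r(u)<l(v)$. The independent
sets are the chains of $\prec$. Fix $z\ge1$. For a pebble $p$, the vertices
within distance $z-1$ of $\sigma(p)$ induce a connected graph, so the union of
their intervals is an interval $[a_p,b_p]$. Then $p$ can reach $v$ within $z$
steps if and only if
\begin{equation}
\label{eq:reach}
 a_p\le r(v)\quad\text{and}\quad l(v)\le b_p .
\end{equation}
The intervals $[a_p,b_p]$ may be nested, so the pebbles have no evident order
to preserve, as they have on a path. We view $a_p$ as a release date and $b_p$
as a deadline, and split the instance at the position of the pebble with the
latest deadline. This adapts the decomposition used by Baptiste~\cite{Bap99}
for scheduling jobs of equal length.

Number the pebbles so that $b_1\le\dots\le b_k$. Add two dummy intervals $\bot$
and $\top$, to the left and to the right of all others. For $u\prec w$ and
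$0\le j\le k$, let
\[
 P(j,u,w)=\{p\le j: r(u)<a_p\le r(w)\}.
\]
Let $\Fit[j,u,w]$ be true if the pebbles of $P(j,u,w)$ can be assigned,
respecting~\eqref{eq:reach}, to pairwise disjoint intervals $v$ with
$u\prec v\prec w$. We want $\Fit[k,\bot,\top]$. All entries with $j=0$ are true,
and $\Fit[j,u,w]=\Fit[j-1,u,w]$ if $j\ge1$ and $j\notin P(j,u,w)$.

\begin{lemma}
\label{lem:split}
Let $j\in P(j,u,w)$. Then $\Fit[j,u,w]$ holds if and only if pebble $j$ can
reach a vertex $v$ with $u\prec v\prec w$ such that $\Fit[j-1,u,v]$ and
$\Fit[j-1,v,w]$ hold.
\end{lemma}
\begin{proof}
For $u\prec v\prec w$, the sets $P(j-1,u,v)$, $\{j\}$ and $P(j-1,v,w)$
partition $P(j,u,w)$. So the condition is sufficient.

For necessity, choose a valid assignment $\mu$ that maximizes $r(v)$, where
$v=\mu(j)$. If $p\in P(j-1,v,w)$, then $r(\mu(p))\ge a_p>r(v)$, and hence
$v\prec\mu(p)$. Now let $p\in P(j-1,u,v)$, and suppose that
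$v\prec v'=\mu(p)$. Pebble $p$ can reach $v$, because $a_p\le r(v)$ and
$l(v)<l(v')\le b_p$. Pebble $j$ can reach $v'$, because $a_j\le r(v)<r(v')$ and
$l(v')\le b_p\le b_j$. Exchanging the two contradicts the choice of $\mu$. So
$\mu(p)\prec v$, and the restrictions of $\mu$ certify both entries.
\qed\end{proof}

The table has $O(kn^2)$ entries and each takes $O(n)$ time. The intervals
$[a_p,b_p]$ are found by breadth-first search in $O(kn^2)$ time, and storing
the vertex $v$ of Lemma~\ref{lem:split} with each entry lets us recover the
moves. Checking $z=0$ directly and searching for the least feasible $z<n$ by
bisection, we obtain:

\begin{theorem}
\label{thm:interval}
On interval graphs, an optimal solution of \IM{} can be found, or infeasibility
detected, in $O(kn^3\log n)$ time.
\end{theorem}

The connected graphs of pathwidth at most one are the caterpillars, which are
interval graphs. Hence \IM{} is polynomial for pathwidth one, and by
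Theorem~\ref{thm:comb} it is \cls{NP}-hard for pathwidth two.

\subsection{Hardness of \IN{} on bipartite graphs}

The next reduction uses a standard count of vertices against edges, known for
instance from the hardness of finding small sets that violate Hall's
condition~\cite{GKO+12}.

\begin{theorem}
\IN{} is \cls{NP}-hard on bipartite graphs.
\end{theorem}
\begin{proof}
We reduce from deciding whether a graph $H$ has a clique of size $q\ge4$. Let
$\Delta=\binom q2-q>0$. Take the incidence graph on $V(H)\cup E(H)$, add a
vertex $u$ adjacent to all of $V(H)$, and attach a leaf $u'$ to $u$. The
resulting graph is connected and bipartite. Put one pebble on each vertex of
$V(H)$ and $\Delta+1$ pebbles on $u'$.

If $H$ has a clique of size $q$, move its $q$ pebbles and $\Delta$ pebbles from
$u'$ to its $\binom q2$ edges. This is a solution of measure $\binom q2$.

Conversely, take a solution of measure at most $\binom q2$. Let $E'$ be the set
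of occupied elements of $E(H)$, and let $X$ be the set of their ends in $H$.
Then $|E'|\le\binom q2$. No vertex of $X$ is occupied, and at most one of
$u,u'$ is. Hence $|V(H)|+\Delta+1\le|E'|+|V(H)|-|X|+1$, that is,
$|E'|-|X|\ge\Delta$. It follows that $|X|\le q$ and
$\binom{|X|}2-|X|\ge\binom q2-q$. As $q\ge4$, this forces $|X|=q$, and then
$|E'|=\binom q2$. So $X$ is a clique.
\qed\end{proof}

\section{\Cut{} motion problems}
\label{sec:cut}

For every $\epsilon>0$, approximating \CS{} within $n^{1-\epsilon}$ is
\cls{NP}-hard~\cite{BGLP}. Like the $(k\cdot d)$-approximation of~\cite{BGLP},
our algorithm occupies a minimum cut. The improvement comes from choosing the
pebbles by a minimum-cost matching and charging their extra steps to disjoint
paths.

\begin{theorem}
\label{thm:cut}
For every feasible instance of \CS, a solution of measure at most $c^*+n-3$ can
be computed in polynomial time. Moreover, the problem is approximable within
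$\min\{n-2,\,k\cdot d\}$, where $d$ is the diameter of $G$.
\end{theorem}
\begin{proof}
By feasibility, $s$ and $t$ are not adjacent, so $n\ge3$. If $\sigma$ is a
solution, return it. Otherwise $c^*\ge1$. Compute a minimum $s$-$t$ vertex cut
$C$, and let $\lambda=|C|$; then $1\le\lambda\le k$. Let $o(p)=1$ if
$\sigma(p)\in\{s,t\}$, and $o(p)=0$ otherwise. Match the vertices of $C$ to
distinct pebbles at minimum cost, where the pair $(v,p)$ costs
$d_G(\sigma(p),v)-o(p)$. Move the matched pebbles to their vertices. Move each
unmatched pebble on $s$ or $t$ to a neighbouring vertex, and leave the others
in place. This is a solution, and its measure is the cost of the matching plus
$\sum_p o(p)$.

By Menger's theorem there are $\lambda$ internally disjoint $s$-$t$ paths. The
$i$-th of them contains exactly one vertex $v_i$ of $C$. If it has $n_i$
internal vertices, then $\sum_i n_i\le n-2$. An optimal solution $\mu^*$ puts a
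pebble $p_i$ on an internal vertex of the $i$-th path, and these pebbles are
distinct. Following that path gives
\[
 d_G(\sigma(p_i),v_i)\le d_G(\sigma(p_i),\mu^*(p_i))+n_i-1 .
\]
Every other pebble $p$ travels at least $o(p)$ in $\mu^*$. Comparing our
matching with the one formed by the pairs $(v_i,p_i)$, we see that our solution
has measure at most
\[
 c^*+\sum_{i=1}^{\lambda}(n_i-1)\le c^*+n-2-\lambda\le c^*+n-3\le(n-2)\,c^* .
\]
Its measure is also at most $k\cdot d\le k\cdot d\cdot c^*$.
\qed\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that \IM{} is \cls{NP}-hard already on combs, identified its
parameterized complexity on trees, and solved it on interval graphs. We have
also proved that \IN{} is \cls{NP}-hard on bipartite graphs and brought the
ratio for \CS{} below $n$.

Several questions remain. Our combs have long teeth, and we do not know whether
\IM{} is polynomial on trees whose vertices all lie within a fixed distance of
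one path. Our reductions start several pebbles on one vertex, as the model
allows, and we have not treated the restriction to distinct start vertices. It
would also be interesting to extend Theorem~\ref{thm:interval} to circular-arc
graphs, and to determine the best ratio for \IS{} on bipartite graphs.

\end{document}
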